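# Separating concentric balls in multi-instance classification: the maximum number of local optima and faster algorithms in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrizosa, Gordillo and Plastria classify bags of points of $\mathbb R^d$ by two concentric balls of maximum margin. For $n$ instances in general position and a finite optimum, they enumerate a dominating set of $O(n^{d+2})$ candidates. We show that, for $m$ positive bags of arbitrary sizes and any given set $N$ of negative instances, the maximum number of strict local optima is exactly $\sum_F\binom{m-1}{\dim F}$, where $F$ runs over the faces of the Voronoi diagram of $N$. In fixed dimension, the maximum over all databases with $n$ instances is $\Theta(n^d)$, and the problem is solved, with no assumption on the data, in $O(m^{\lfloor d/2\rfloor}n^{\lceil d/2\rceil}\log n)$ expected arithmetic operations. Deciding whether the margin can be positive is W[2]-hard with parameter $d$.

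**Keywords:** Multi-Instance Learning, Finite Dominating Set, Local Optima, Voronoi Diagram, Randomized Algorithms.

## 1 Introduction

In a multi-instance problem, labels are attached to bags of vectors, and a bag is positive when at least one of its vectors, or instances, lies in an unknown region. We study the model of Carrizosa, Gordillo and Plastria [4, 19], in which this region is a ball. One seeks two concentric balls, the first meeting every positive bag and the second having no negative instance in its interior. The squared radius of the second minus that of the first is to be maximized. Throughout, there are $m$ positive bags with $p$ instances in total, there are $q$ negative instances, and $n=p+q$.

### 1.1 Origin of the problem and earlier contributions

Multi-instance learning goes back to Dietterich et al. [9]. The main theorem of [4] (Theorem 4.3 there) states that, for data in general position, every optimal pair of balls has at least $d+2$ active points. It yields a dominating set of size $O(n^{d+2})$ and an algorithm with stated complexity $O(d^3n^{d+2})$. We know of no better exact bound stated for this model. The closest work falls into four groups.

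- **Local methods.** Andrews et al. [1] alternate between choosing representatives of the bags and solving a convex problem. Spherical classifiers have been computed by neighborhood search [19] and by DC optimization [13]. These methods do not guarantee a global optimum.

- **Reverse convex programming.** Ueing [21] observed that local optima under reverse convex constraints can be recovered by reversing a subset of the constraints and solving a convex problem; see also [14]. Theorem 3.2 adapts his idea.

- **Holes in unions of convex sets.** Kovalev [16] bounded the number of components of the complement of a union of convex sets, and Aronov et al. [3] proved a version of his bound by a homological dimension count. Theorem 4.1 also rests on a dimension count, but it treats optima at all levels simultaneously.

- **Arrangements of polyhedra.** The radius of the first ball is an upper envelope of Voronoi surfaces [15]. By the tight bound of Aronov et al. [2], an arrangement of $m$ polyhedra with $n$ facets in $\mathbb R^{d+1}$, such as the one underlying this envelope, has $O(m^{\lfloor d/2\rfloor+1}n^{\lceil d/2\rceil})$ faces. Theorem 4.3 is smaller than this bound by a factor $m$, and Theorem 5.2 by a factor $m/\log n$.

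### 1.2 Our approach

A candidate will be described by a Voronoi face of the negative instances and a few positive *bags*, without specifying instances in these bags. For the set $N$ of negative instances, put

$$\Lambda(N,m)=\sum_F\binom{m-1}{\dim F},$$

where $F$ runs over the Voronoi faces of $N$ of all dimensions. We prove the following results.

1. There are at most $\Lambda(N,m)$ strict local optima, however large the positive bags are. For every $N$ and $m$, some choice of bags attains this number.
2. For fixed $d$, there are also at most $O(m^{\lfloor d/2\rfloor}p^{\lceil d/2\rceil})$ strict local optima, however large $N$ is. The worst case in terms of $n$ alone is $\Theta(n^d)$.
3. If the set of optimal centers is non-empty and bounded, a dominating set of size at most $\Lambda(N,m)$ can be computed in time linear in $p$ and polynomial in $m$ and $q$, for fixed $d$.
4. For fixed $d$ and arbitrary data, the problem is solved, or found to be unbounded, in expected time $O(m^{\lfloor d/2\rfloor}n^{\lceil d/2\rceil}\log n)$.

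The last bound never exceeds $O(n^d\log n)$. It replaces $n^4$ by $mn\log n$ in the plane, and $n^5$ by $mn^2\log n$ in dimension three.

Section 2 fixes the notation and Section 3 gives the optimality conditions. Section 4 counts the local optima, Section 5 contains the algorithms, and Section 6 treats the dependence on $d$. Section 7 concludes.

## 2 Modeling the problem

Let $X_1,\dots,X_m$ be the positive bags. These sets and $N$ are finite non-empty subsets of $\mathbb R^d$. The best radii for a center $x$ are

$$r_{+1}(x)=\max_j\min_{b\in X_j}\|x-b\|,\qquad r_{-1}(x)=\min_{a\in N}\|x-a\|,$$

so the problem of [4] is

$$\sup_{x\in\mathbb R^d} f(x),\qquad f(x)=r_{-1}(x)^2-r_{+1}(x)^2. \tag{1}$$

A local optimum means a local maximizer of $f$. For $c\in\mathbb R^d$ let

$$\ell_c(x)=\|x\|^2-\|x-c\|^2=2c^\top x-\|c\|^2,$$

and put $h_0=\max_{a\in N}\ell_a$ and $h_j=\max_{b\in X_j}\ell_b$. For a *selection* $S=(b_1,\dots,b_m)\in\prod_jX_j$, let $f_S=\min_j\ell_{b_j}-h_0$. Then

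$$f=\min_{1\le j\le m}h_j-h_0=\max_S f_S. \tag{2}$$

Each $f_S$ is concave and piecewise affine. Hence $f$ either attains its supremum or is unbounded above.

A *Voronoi face* $F$ is a non-empty set consisting of all points whose set of nearest negative instances equals a given set $A_F\subset N$. It is relatively open in the flat $E_F$ of points equidistant from $A_F$. The flats $E_F$ and $\operatorname{aff}A_F$ are orthogonal and have complementary dimensions.

Write $\nu=\lceil d/2\rceil$. Constants in $O(\cdot)$ depend only on $d$, and time counts arithmetic operations and comparisons. We use three standard facts.

- **(F1)** A polyhedron given by $k$ inequalities in $\mathbb R^{d+1}$ has $O(k^\nu)$ faces [17], which can be computed in time $O(k\log k+k^\nu)$ [7, 8].
- **(F2)** A linear program with a fixed number of variables can be solved in linear time [18].
- **(F3)** Given a list of $s$ hyperplanes in $\mathbb R^{d+1}$, one can cover the space in time $O(s)$ by $O(1)$ possibly unbounded simplices, the interior of each meeting at most $s/8$ of the hyperplanes [6].

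Fix a Delaunay triangulation of $N$. For each face $F$ it contains a simplex with $d+1-\dim F$ vertices in $A_F$, and different faces give different simplices. By (F1), there are $O(q^{\min(t,\nu)})$ simplices with $t$ vertices. Therefore

$$\Lambda(N,m)=O\big(qm^d+q^\nu m^{d+1-\nu}\big). \tag{3}$$

## 3 Necessary conditions for optimality

Order each bag, and let $S(x)$ select from each bag the first of its instances nearest to $x$. Then $f_{S(x)}(x)=f(x)$.

**Definition 3.1.** *A center $x$ is stable if it is the lexicographic maximizer of $(f_{S(x)}(y),y_1,\dots,y_d)$ over $y\in\mathbb R^d$. The set of stable centers is denoted by $\mathcal D$.*

The set $\mathcal D$ is finite, since each selection yields at most one center. Its elements are the fixed points of the analogue for (1) of the alternating method of [1], with ties broken lexicographically.

**Theorem 3.1.** *The set $\mathcal D$ contains:*

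1. *every strict local optimum;*
2. *an optimal center, if the set of optimal centers is non-empty and bounded;*
3. *every local optimum, if the data are in general position, that is, if any $d+1$ or fewer instances are affinely independent.*

*Proof.* A local optimum $x$ is a local maximizer, hence a global one, of the concave function $f_{S(x)}\le f$. If $x$ is strict, it is the only maximizer. This proves 1.

For 2, take the lexicographically largest optimal center $x$. Every maximizer of $f_{S(x)}$ is an optimal center, so $x$ is stable.

For 3, we show that no $f_S$ has two maximizers. Otherwise there is a segment of maximizers along which the instances attaining $\min_j\ell_{b_j}$ and $h_0$ do not change. For any such positive $b$ and negative $a$, the function $\ell_b-\ell_a$ is constant on the segment. These instances therefore lie in a hyperplane orthogonal to it. So there are at most $d$ of them, and they are affinely independent. Some affine function equals 1 at the positive ones and 0 at the negative ones. Its gradient is a direction of strict increase of $f_S$, a contradiction. □

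Now fix a face $F$ of dimension $e$ and an instance $a\in A_F$. Put $\varphi_j=h_j-\ell_a$, so that $f=\min_j\varphi_j$ on $F$. Let $\pi$ be the orthogonal projection onto the direction space $L$ of $E_F$. For $x\in\mathcal D\cap F$ with $S(x)=(b_1,\dots,b_m)$, let $g_j(x)=2\pi(b_j-a)$. Then

$$\varphi_j(y)\ge\varphi_j(x)+g_j(x)^\top(y-x)\qquad(y\in E_F). \tag{4}$$

Finally, put $w=(\epsilon,\epsilon^2,\dots,\epsilon^d)$ and $o=-\pi w$.

**Lemma 3.1.** *Let $e\ge1$. For all sufficiently small $\epsilon>0$:*

1. *$o$ is not in the affine hull of $e$ or fewer of the vectors $2\pi(b-a)$, where $b$ is a positive instance;*
2. *for each $x\in\mathcal D\cap F$ there is a set $J(x)$ of $e+1$ indices $j$ with $\varphi_j(x)=f(x)$, such that $o$ lies in the interior, relative to $L$, of $\operatorname{conv}\{g_j(x):j\in J(x)\}$.*

*Proof.* For $0\ne y\in L$, the number $y^\top o=-y^\top w$ is a non-constant polynomial in $\epsilon$. So $o$ lies on a given affine hyperplane of $L$ for only finitely many $\epsilon$. This proves 1.

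Consider the cone of feasible directions of $\{(z,y):z\le f_{S(x)}(y)\}$ at $(f(x),x)$. It is generated by finitely many vectors, all lexicographically negative. Hence $x$ maximizes $f_{S(x)}(y)+w^\top y$ for small $\epsilon$. For $y\in E_F$ near $x$, this function is a constant plus

$$\min\{(g_j(x)-o)^\top(y-x):\ \varphi_j(x)=f(x)\}.$$

Thus $o$ lies in the convex hull of these $g_j(x)$. Carathéodory's theorem and part 1 give part 2. □

**Theorem 3.2.** *For each $x\in\mathcal D\cap F$ there is a set $J$ of $\dim F+1$ bags such that $x$ is the $y$-part of the solution of*

$$\operatorname{lexmin}\ (z,y)\quad\text{s.t.}\quad y\in E_F,\qquad z\ge\ell_b(y)-\ell_a(y)\quad\forall b\in\bigcup_{j\in J}X_j. \tag{5}$$

*Proof.* The case $e=0$ is trivial. Otherwise, some set $J$ serves as $J(x)$ along a sequence $\epsilon\to0$. Let $\psi=\max_{j\in J}\varphi_j$ and $y\in E_F\setminus\{x\}$. By Lemma 3.1, some $j\in J$ satisfies $(g_j(x)-o)^\top(y-x)>0$. By (4),

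$$\psi(y)+w^\top y>\psi(x)+w^\top x.$$

This holds for arbitrarily small $\epsilon$, so $(\psi(y),y)$ is lexicographically larger than $(\psi(x),x)$. □

## 4 The number of local optima

### 4.1 A sharp bound independent of the bag sizes

**Theorem 4.1.** *Each Voronoi face $F$ contains at most $\binom{m-1}{\dim F}$ stable centers. Hence $|\mathcal D|\le\Lambda(N,m)$, and there are at most $\Lambda(N,m)$ strict local optima.*

*Proof.* The case $e=0$ is trivial. If $m\le e$, then $F$ has no stable center, by Lemma 3.1. Let $1\le e<m$. Choose $\epsilon$ as in that lemma, and such that the numbers $f(x)+w^\top x$, $x\in\mathcal D\cap F$, are distinct. For each such $x$, define a function on the $(e+1)$-subsets of $\{1,\dots,m\}$, with values in $\mathbb F_2$, by

$$c_x(J)=1\iff o\in\operatorname{conv}\{g_j(x):j\in J\}.$$

We first show that, for every set $I$ of $e+2$ indices,

$$\sum_{i\in I}c_x(I\setminus\{i\})=0. \tag{6}$$

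Let

$$\Pi=\Big\{\lambda\in\mathbb R^I:\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ig_i(x)=o\Big\}.$$

The term $i$ of (6) equals 1 exactly when $\lambda_i$ vanishes somewhere on $\Pi$. Suppose $\Pi\neq\emptyset$. By Lemma 3.1(1), the $g_i(x)$ affinely span $L$, so the equations define a line. For the same reason, a point of $\Pi$ has at most one zero coordinate. If $\lambda_i=0$ at such a point, the other $e+1$ vectors are affinely independent, so $\lambda_i$ changes sign there along the line. Thus $\Pi$ is a proper segment, and exactly two coordinates vanish on it, one at each end. This proves (6).

A function satisfying all the relations (6) is determined by its values on the sets containing the index $m$: for any other set $J$, take $I=J\cup\{m\}$. The $c_x$ therefore lie in a vector space of dimension at most $\binom{m-1}{e}$.

It remains to show that they are linearly independent. By Lemma 3.1, $c_x(J(x))=1$. Let $x'\in\mathcal D\cap F$ satisfy $f(x')+w^\top x'<f(x)+w^\top x$. For $j\in J(x')$ we have $\varphi_j(x')=f(x')$ and $\varphi_j(x)\ge f(x)$, so (4) gives

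$$g_j(x)^\top(x'-x)\le f(x')-f(x)<o^\top(x'-x).$$

Hence $o$ is strictly separated from $\{g_j(x):j\in J(x')\}$, and $c_x(J(x'))=0$. When the centers are ordered by $f(x)+w^\top x$, the matrix $\big(c_x(J(x'))\big)_{x,x'}$ is thus triangular with unit diagonal. □

**Theorem 4.2.** *For every finite non-empty $N\subset\mathbb R^d$ and every $m\ge1$, there are $m$ positive bags for which (1) has exactly $\Lambda(N,m)$ strict local optima. Each bag has at most two instances per Voronoi face.*

*Proof.* By Theorem 4.1, it suffices to create $\binom{m-1}{\dim F}$ strict local optima in each face $F$.

*Step 1: separating the faces.* We choose points $x_F\in F$ and $b_F\in\operatorname{relint}\operatorname{conv}A_F$ such that

$$\ell_{b_F}(x_F)>\ell_{b_G}(x_F)\qquad\text{for all faces }G\ne F. \tag{7}$$

If $A_F=\{a\}$, take $x_F=b_F=a$. For the other faces, choose $x_F\in F$ arbitrarily. Let $z_F$ be the common point of $E_F$ and $\operatorname{aff}A_F$, and let $\rho_F$ be its distance to the points of $A_F$.

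Let $b=\sum_{a\in A_F}\lambda_aa$ be a convex combination with positive weights. The function $\ell_b-\sum\lambda_a\ell_a$ is constant, and evaluation at $z_F$ shows that its value is $\gamma_F(b)=\rho_F^2-\|b-z_F\|^2$. Hence, for every face $G$,

$$\ell_b(x_G)-h_0(x_G)\le\gamma_F(b),\quad\text{with equality iff }A_F\subset A_G. \tag{8}$$

On $\operatorname{relint}\operatorname{conv}A_F$, the function $\gamma_F$ is positive and has infimum 0. We can therefore give all faces of dimension less than $d$ points $b_F\neq z_F$ with the same small value $\gamma_F(b_F)=\gamma>0$. Since $b_F\ne z_F$, these points can then be moved slightly within $\operatorname{aff}A_F$ so that $\gamma_F(b_F)=\gamma+\eta|A_F|$, where $\eta>0$ is small.

We check (7) when $\dim F<d$. In this case $\ell_{b_F}(x_F)-h_0(x_F)=\gamma+\eta|A_F|$. The number $\ell_{b_G}(x_F)-h_0(x_F)$ is at most 0 if $\dim G=d$. For the other faces $G$, by (8), it is less than $\gamma$ if $A_G\not\subset A_F$ and $\eta$ is small, and it equals $\gamma+\eta|A_G|$ if $A_G\subsetneq A_F$.

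When $\dim F=d$, (7) only says that $b_G\ne x_F$. This is clear if $\dim G=d$. Otherwise $\ell_{b_G}$ exceeds $h_0$ somewhere, so $b_G\notin N$.

Take disjoint open balls $U_F$ centered at the points $x_F$, so small that $U_F\cap E_F\subset F$ and that the inequalities (7) hold throughout $\overline{U_F}$. For each $F$, the bag $X_j$ will receive two points $b_j^\pm$, possibly equal, close to $b_F$. If all these points are close enough, then on $U_F$

$$f=\min_j\max_\pm\ell_{b_j^\pm}-h_0 .$$

The faces can thus be treated independently.

Let $e=\dim F$. If $m\le e$, no optimum is required, and we take $b_j^\pm=b_F$. If $1\le e<m$, take $m$ hyperplanes $\{\alpha_j=0\}$ of $E_F$ in general position, where the $\alpha_j$ are affine. They have $\binom{m-1}{e}$ bounded cells. On each such cell, for any constants $t_j>0$, the concave function $\min_jt_j|\alpha_j|$ has an interior maximizer. This maximizer is unique. Indeed, zero is a convex combination of the active gradients, and any $e$ gradients are independent, so zero is interior to their convex hull.

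*Step 2: faces of dimension $d$.* Translate the origin to $b_F$, so that $h_0=0$ on $U_F$. Write $\alpha_j(y)=u_j^\top y-s_j$ with $\|u_j\|=1$. Let $\beta_j^+>0>\beta_j^-$ be the roots of $\beta^2-2s_j\beta-1=0$. Then

$$\ell_{\beta_j^\pm u_j}=2\beta_j^\pm\alpha_j-1 .$$

Hence $\min_j\max_\pm\ell_{\beta_j^\pm u_j}$ has a strict local maximum in each bounded cell. Since $\ell_{\delta b}(\delta y)=\delta^2\ell_b(y)$, the points $b_j^\pm=\delta\beta_j^\pm u_j$ give the required optima inside $U_F$ when $\delta>0$ is small.

*Step 3: faces of dimension less than $d$.* Choose the hyperplanes so that their bounded cells lie in $U_F$. If $e=0$, put $\alpha_j=0$ instead. Fix $a\in A_F$, and consider the map sending $b\in\mathbb R^d$ to the affine function $(\ell_b-\ell_a)|_{E_F}$. Its derivative at $b_F$ sends $v$ to the function $y\mapsto2v^\top(y-b_F)$. This derivative is onto, because $b_F\notin E_F$. For small $\delta>0$ there are therefore points $b_j^\pm$, tending to $b_F$ as $\delta\to0$, with

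$$\ell_{b_j^\pm}-\ell_a=\gamma_F(b_F)\pm\delta\alpha_j\quad\text{on }E_F.$$

On $U_F\cap E_F$ we obtain $f=\gamma_F(b_F)+\delta\min_j|\alpha_j|$, which has $\binom{m-1}{e}$ strict local maxima relative to $E_F$.

Let $y\in U_F$ have orthogonal projection $y'$ on $E_F$. The vector $y-y'$ is parallel to $\operatorname{aff}A_F$, and $b_F\in\operatorname{relint}\operatorname{conv}A_F$. So, for some $\kappa>0$ independent of $y$ and $\delta$,

$$(h_0-\ell_{b_F})(y)-(h_0-\ell_{b_F})(y')\ge2\max_{a\in A_F}(a-b_F)^\top(y-y')\ge\kappa\|y-y'\|.$$

The Lipschitz constant of $\min_j\max_\pm(\ell_{b_j^\pm}-\ell_{b_F})$ tends to 0 with $\delta$. Hence $f(y)\le f(y')-\frac\kappa2\|y-y'\|$ for small $\delta$. The maxima relative to $E_F$ are thus strict local maxima in $\mathbb R^d$. □

**Remark 4.1.** There are sets of $q$ points in which every $\nu$ points span a Delaunay face [20]. For $m>d$ and $q\geq\nu$, the maximum number of strict local optima is therefore $\Theta(qm^d+q^\nu m^{d+1-\nu})$.

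### 4.2 A bound independent of the negative instances

**Theorem 4.3.** *For fixed $d$, Problem (1) has $O(m^{\lfloor d/2\rfloor}p^{\lceil d/2\rceil})$ strict local optima.*

*Proof.* We use a mountain-pass argument. Only the form (2) matters, so each instance is regarded as an affine *piece* whose coefficients may be changed freely.

*Step 1: perturbation.* The strict local optima are finite in number. Add to $h_0$ the pieces $\pm Cx_i-C'$, $1\le i\le d$. Take $C$ so large that $f\to-\infty$ at infinity, and then $C'$ so large that $f$ is unchanged near these optima. Next, perturb all coefficients slightly so that they become algebraically independent. Each former strict local optimum leaves a local maximum nearby, so it suffices to count the local maxima of the new $f$.

Suppose that $i\ge1$ positive pieces agree at a point, and that $t\ge1$ negative pieces agree there too. By genericity $i+t\le d+2$, and in case of equality the pieces determine the point. If $i+t\le d+1$, their gradients are affinely independent. In that case some direction preserves both sets of equalities and increases the positive value minus the negative one.

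It follows that each $f_S$ has finitely many maximizers, hence only one by concavity. The same holds for the restriction of $\ell_b-h_0$ to the flat $E_B$ on which the pieces of a set $B\ni b$ of positive pieces agree. In particular, $f$ has finitely many local maxima, and all are strict.

*Step 2: counting passes.* Call $s$ a *pass* if $\{f>f(s)\}$ is disconnected within all small balls centered at $s$. Call the local components the *branches* of $s$. Let $B$ consist of the pieces $b\in X_j$, over all $j$, with

$$\ell_b(s)=h_j(s)=\min_{1\le i\le m}h_i(s).$$

Then $|B|\le d+1$. Near $s$, $f$ is the maximum of the concave functions $\min_{b\in B'}\ell_b-h_0$, where $B'$ takes one member of $B$ from each bag meeting $B$. So $\{f>f(s)\}$ is locally a union of at most $2^{d+1}$ convex cones, and $s$ has $O(1)$ branches.

At a pass there is more than one cone, so two pieces $b,b'\in B$ lie in the same bag $X_j$. Moreover, $s$ maximizes $\ell_b-h_0$ on $E_B$, since otherwise all the cones would share a point. If $|B|\le d$, then $B$ determines $s$. If $|B|=d+1$, then $\ell_b-\ell_{b'}$ changes sign at $s$ along the line $E_{B\setminus\{b'\}}$. Hence $s$ is an endpoint of the interval of this line on which $\ell_b=h_j$.

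In both cases, $s$ is determined up to $O(1)$ choices by a set of at most $d$ positive pieces which agree at a point where each is maximal in its bag. Split the bags into at most $2m$ groups of at most $k=\lceil p/m\rceil$ pieces. Such a set defines a face of the intersection of the epigraphs of all pieces in at most $d$ groups, and each face arises from $O(1)$ sets. By (F1), there are $O(m^dk^\nu)=O(m^{d-\nu}p^\nu)$ passes.

*Step 3: charging maxima to branches.* Assume that $f$ has at least two local maxima, and let $x$ be one of them. For $t<f(x)$, let $W_t$ be the component of $\{f>t\}$ containing $x$. It is bounded, open and path-connected. Call $t$ *good* if $W_t$ contains no other local maximum. Levels near $f(x)$ are good, and very low levels are not. Let $v$ be the infimum of the good levels. Since $W_v=\bigcup_{t>v}W_t$, the level $v$ is good. On $\partial W_v$ we have $f=v$, and no point there is a local maximum.

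Suppose that $\partial W_v$ contains no pass. Then $\overline{W_v}$ has an open neighborhood $O$ such that $f\le v$ on $O\setminus W_v$ and $x$ is the only local maximum in $O$. In fact $f<v$ on $O\setminus\overline{W_v}$, since equality would give another local maximum. Take a compact neighborhood $O'\subset O$ of $\overline{W_v}$ and put $t=\max_{\partial O'}f<v$. Then $W_t\subset O'$, so $t$ is good, a contradiction.

Thus $W_v$ contains a branch of a pass at level $v$. This branch determines $W_v$, and hence $x$. Step 2 completes the proof. □

**Corollary 4.1.** *For fixed $d$, the maximum number of strict local optima over all databases with at most $n$ instances is $\Theta(n^d)$. This remains true for databases in general position with a finite optimum.*

*Proof.* The upper bound follows from Theorem 4.3. Theorem 4.2 with $q=1$ gives $\binom{m-1}{d}$ optima with at most $2m+1$ instances. Add $d+1$ distant negative instances whose convex hull has all positive instances in its interior. This keeps the optima and makes $f\to-\infty$ at infinity. A small perturbation into general position leaves a local optimum near each of them. By Theorem 3.1(3) the local optima are then finite in number, and hence strict. □

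## 5 Two polynomial algorithms in fixed dimension

### 5.1 Linear time in the number of positive instances

**Algorithm 5.1.**

1. *Compute a Delaunay triangulation of $N$.*
2. *For each simplex, with $t$ vertices say, and each set $J$ of $d+2-t$ bags, solve (5) on the flat equidistant from the vertices, taking one vertex as $a$.*
3. *Keep the solutions that are stable, and choose one with the largest value of $f$.*

**Theorem 5.1.** *For fixed $d$, Algorithm 5.1 computes $\mathcal D$ in time*

$$O\big((p+q)(qm^{d+1}+q^\nu m^{d+2-\nu})\big).$$

*It solves (1) whenever the set of optimal centers is non-empty and bounded.*

*Proof.* Correctness follows from Theorems 3.1 and 3.2. Step 1 costs $O(q\log q+q^\nu)$. Step 2 considers $O\big(\sum_tq^{\min(t,\nu)}m^{d+2-t}\big)$ pairs. Solving (5) and testing stability each require $d+1$ linear programs with $O(n)$ constraints, and so take time $O(n)$ by (F2). □

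### 5.2 Arbitrary data

**Theorem 5.2.** *For fixed $d$ and arbitrary data, a randomized algorithm finds an optimal solution of (1), or reports that $f$ is unbounded above, in expected time $O(m^{\lfloor d/2\rfloor}n^{\lceil d/2\rceil}\log n)$. Its answer is always correct.*

The proof uses a slightly more general problem in the variable $y=(x,u)\in\mathbb R^{d+1}$. A *system* consists of:

- a non-empty list of affine objective functions $\lambda_i$;
- a list of closed linear inequalities, called *ordinary*;
- at most $m$ *clauses*, each a list of inequalities $u\le\ell(x)$ with $\ell$ affine.

A point is feasible if it satisfies all ordinary inequalities and at least one inequality in each clause. The *value* of the system is the supremum of $\min_i\lambda_i$ over the feasible points, possibly $\pm\infty$. Its *size* $s$ is the total number of functions and inequalities.

Problem (1) is a system of size $n$. Its objectives are $u-\ell_a(x)$, $a\in N$, and its $j$-th clause consists of the inequalities $u\le\ell_b(x)$, $b\in X_j$.

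**Lemma 5.1.** *Given $v\in\mathbb R\cup\{-\infty\}$, one can decide whether the value of a system of size $s\ge2$ exceeds $v$ in expected time $O(m^{d-\nu}s^\nu\log s)$.*

*Proof.* We may assume $m\le s$.

*Step 1: removing degeneracies.* Turn the objectives into ordinary inequalities $\lambda_i\ge v+\epsilon$, or omit them if $v=-\infty$. Add the box $|y_i|\le1/\epsilon$. Number all inequalities, including those of the box and the clauses, and relax the $i$-th by $\epsilon^{i+1}$.

For small $\epsilon$, the new system is feasible iff the value exceeds $v$. The "if" part is clear. Conversely, suppose that the value is at most $v$, and choose one inequality in each clause. By Farkas' lemma, a non-negative combination of the unperturbed inequalities and of $\lambda_i>v$ is contradictory. After perturbation it gives $0\le-c+O(\epsilon^2)$ or $0\le-c\epsilon+O(\epsilon^2)$ with $c>0$, which is still contradictory.

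Bounding hyperplanes with a common point now have independent normals, because each right-hand side contains its own power of $\epsilon$. We keep $\epsilon$ symbolic, as in [12]. Every test below, including those of the randomized algorithm for (F1), involves $O(1)$ hyperplanes. It asks for the sign of a Laurent polynomial in $\epsilon$ with $O(1)$ terms, and takes constant time.

*Step 2: reduction to boundaries of polygons.* Let $K$ be the polytope given by the box and the ordinary inequalities. Split the ordinary inequalities, and each clause, into groups of at most $k=\lceil s/m\rceil$ inequalities. There are $O(m)$ groups.

For an ordinary group $g$, let $P_g$ be the polyhedron it defines. For a group within a clause, define $P_g$ by the reversed inequalities $u\ge\ell(x)$. For a set $T$ of groups, let $P_T$ be the intersection of the box and the $P_g$, $g\in T$. Compute the faces of all $P_T$ with $|T|\le d$. By (F1), this takes time $O(m^dk^\nu\log s)$.

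For a set $B$ of $d-1$ bounding hyperplanes, let $T(B)$ be the set of their groups, box hyperplanes contributing none. Put

$$\Phi_B=P_{T(B)}\cap\bigcap_{h\in B}h.$$

Call $B$ *admissible* if $\Phi_B\neq\emptyset$. Then $\Phi_B$ is a two-dimensional face of $P_{T(B)}$, so there are $O(m^{d-1}k^\nu)$ admissible sets.

We claim that, if the system is feasible, some feasible point lies on the relative boundary of a polygon $\Phi_B\cap K$. Let $y$ be the feasible point that minimizes $(u,x)$ lexicographically. From each clause select an inequality whose right-hand side is largest at $y$. The selected inequalities and $K$ define a polytope of feasible points, of which $y$ is a vertex. So $d+1$ of its inequalities are tight at $y$.

At least one of them belongs to $K$, since otherwise $u$ could be decreased. Let $B$ consist of $d-1$ of the others. When a selected inequality is tight, $y$ satisfies all the reversed inequalities of its clause. Hence $y\in\Phi_B\cap K$. The omitted inequality of $K$ is tight at $y$ and non-constant on $\Phi_B$, which proves the claim.

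*Step 3: searching the boundaries.* For an admissible $B$ and a group $g$, let $H(B,g)$ be the set of hyperplanes of $g$, outside $B$, which meet $\Phi_B\cap P_g$. Each $h\in H(B,g)$ defines, together with $B$, an edge of $P_{T(B)\cup\{g\}}$. Each edge arises from at most $d$ pairs $(B,h)$. Thus the numbers $n_B=m+\sum_g|H(B,g)|$ satisfy

$$\sum_Bn_B=O(m^dk^\nu). \tag{9}$$

Sorting the computed faces gives all the lists $H(B,g)$, and tells which sets $\Phi_B\cap P_g$ are empty.

A non-empty set $\Phi_B\cap P_g$ is cut out of $\Phi_B$ by the members of $H(B,g)$ alone. We can therefore construct $\Phi_B\cap K$, or find that it is empty, in time $O(n_B\log s)$.

Next, let $g$ be a group within a clause. If $g$ has a member in $B$, or if $\Phi_B\cap P_g=\emptyset$, the clause holds throughout $\Phi_B$. Otherwise, a point of $\Phi_B$ satisfies an inequality of $g$ iff it satisfies one from $H(B,g)$. Indeed, a point outside $P_g$ violates a reversed inequality from $H(B,g)$. A point in $P_g$ can satisfy an inequality of $g$ only with equality, and that hyperplane then belongs to $H(B,g)$.

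Only $O(n_B)$ clause inequalities remain. Each holds on an arc of the boundary of $\Phi_B\cap K$, which is found by binary search. Sort the endpoints of the arcs and go once around the boundary, keeping a counter for each clause. This decides in time $O(n_B\log s)$ whether some boundary point satisfies all clauses. By (9), the total time is $O(m^dk^\nu\log s)=O(m^{d-\nu}s^\nu\log s)$. □

**Lemma 5.2.** *From a system whose size $s$ exceeds a suitable constant, one can construct in time $O(s)$ a bounded number of systems of size at most $3s/4$, whose largest value is that of the given system. An optimal point of a best one is optimal for the given system.*

*Proof.* Pair the objectives, as in [18]. If the two members of a pair differ by a constant, keep only a smaller one. Apply (F3) to the hyperplanes $\lambda=\lambda'$ of the remaining pairs and to the boundaries of all inequalities.

Let $\tau$ be a relatively open face, of any dimension, of one of the simplices. A hyperplane *crosses* $\tau$ if it meets $\tau$ without containing it. It then meets the interior of the simplex, so at most $s/8$ hyperplanes cross $\tau$.

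From each pair whose hyperplane does not cross $\tau$, keep only a member that is minimal on $\tau$. Replace each non-crossing inequality by its constant truth value on $\tau$ and simplify, discarding $\tau$ if a contradiction results. Add $O(1)$ ordinary inequalities describing $\overline\tau$. The new size is at most

$$\frac{s+1}{2}+\frac s8+O(1)\le\frac{3s}{4}.$$

If $R$ is the original feasible set, the new one lies between $R\cap\tau$ and $R\cap\overline\tau$. The old and new objective minima agree on $\overline\tau$. Since the sets $\tau$ cover the space, the lemma follows. □

*Proof of Theorem 5.2.* We apply Chan's randomized technique [5]. A system of bounded size is solved by one linear program for each choice of clause inequalities.

For a larger system, apply Lemma 5.2 to depth $t$. This gives at most $c^t$ systems of size at most $(3/4)^ts$, where $c$ depends only on $d$. Examine them in random order, and solve one recursively only if Lemma 5.1 shows that it beats the best value found so far. Stop if the value $+\infty$ appears.

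The $i$-th system is a strict record with probability at most $1/i$. So the expected number of recursive calls is at most $1+t\ln c$, and the expected time satisfies

$$T(s)\le(1+t\ln c)\,T\big((3/4)^ts\big)+O(m^{d-\nu}s^\nu\log s).$$

Choose the constant $t$ so that $(1+t\ln c)(3/4)^t<1$. Since $\nu\ge1$, we get $T(n)=O(m^{d-\nu}n^\nu\log n)$. □

## 6 Dependence on the dimension

The exponent $\lceil d/2\rceil$ also arises from a reduction. It uses the moment curve, whose neighborliness was applied to multi-instance learning of halfspaces by Diochnos, Sloan and Turán [10].

**Theorem 6.1.** *Given $d$ and non-empty sets $C_1,\dots,C_m\subset\{1,\dots,U\}$ with $U\ge\lceil d/2\rceil$, one can construct in polynomial time a database in $\mathbb Z^d$, with $|X_j|=|C_j|$ and $q=U+1$, such that $\sup f>0$ iff some set of at most $\lceil d/2\rceil$ elements meets every $C_j$.*

*Proof.* Let $\mu(t)=(t,t^2,\dots,t^d)$, and put

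$$N=\{\mu(2i+1):1\le i\le U+1\},\qquad X_j=\{\mu(2i+2):i\in C_j\}.$$

As $(x,\rho)$ runs over $\mathbb R^{d+1}$, the function $P(t)=\|\mu(t)-x\|^2-\rho$ runs over all polynomials $\sum_{i=1}^dt^{2i}-Q(t)$ with $\deg Q\le d$. Its derivative of order $d+1$ is positive for $t>0$. By Rolle's theorem, $P$ has at most $d+1$ positive zeros, counted with multiplicity.

If $f(x)>0$, choose $\rho$ strictly between the two squared radii. Every $C_j$ contains an element $i$ with $P(2i+2)<0$, and each such element gives two zeros in $(2i+1,2i+3)$. So there are at most $\lfloor(d+1)/2\rfloor=\nu$ such elements.

Conversely, take a set of exactly $\nu$ elements meeting every $C_j$. By interpolation, make $P$ vanish at $2i+2\pm\frac12$ for each of these elements $i$, and also at 1 if $d$ is even. These $d+1$ zeros are simple, they are the only positive zeros, and $P(t)>0$ for large $t$. Thus $P$ is negative at the chosen instances and positive at all negative instances. Hence $f(x)>0$. □

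**Remark 6.1.** Hitting Set is W[2]-complete when parameterized by the solution size [11]. So deciding whether $\sup f>0$ is W[2]-hard with parameter $d$. Moreover, for fixed $d\ge3$, an algorithm with time $n^\alpha m^{O(1)}$, $1\le\alpha<\nu$, would detect hitting sets of size $\nu$ in $U^\alpha m^{O(1)}$ operations. This would improve the exponent of exhaustive search.

## 7 Conclusions and extensions

For a given set of negative instances and a given number of positive bags, the maximum number of strict local optima is exactly $\Lambda(N,m)$. The set $\mathcal D$ meets this bound, so no necessary condition satisfied by all local optima can leave fewer candidates in the worst case. In terms of $n$ alone, the true order in fixed dimension is $n^d$, against the $n^{d+2}$ candidates of [4]. Theorem 5.2 solves the problem within a logarithmic factor of $n^d$ in expectation, and faster when there are few positive bags.

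These counts are not lower bounds on running time, and we do not claim that Theorem 5.2 is optimal. It also remains open to determine the maximum number of local optima when $m$, $p$ and $q$ are all prescribed.
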